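# The Cost of Diminishing Returns: Tight Inapproximability of Pricing in Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhury, Garg, Sharma and Song give constant-factor algorithms for linearly pricing divisible datasets when a buyer's value is proportional to the precision she gains. We determine how far such guarantees extend when her value is a fixed differentiable concave function $g$ of that precision. Let $\kappa=g'(0)/g'(\infty)$. For every such $g$, approximating the optimal revenue within any constant below $\kappa$ is NP-hard. For finite $\kappa$ this is tight without budgets, and with budgets a randomized algorithm matches it up to an additive $2/\lfloor\kappa\rfloor!$.

The usual measures of accuracy have $\kappa=\infty$. They belong to the family $g'(z)=(1+z)^{-\gamma}$, which contains precision ($\gamma=0$), mutual information ($\gamma=1$) and mean squared error ($\gamma=2$). For $n$ buyers we find the approximation threshold of this family up to an arbitrarily small constant in the exponent, assuming $\mathsf P\neq\mathsf{NP}$. For $0<\gamma\le1$ it is $\log n$ with budgets and $(\log n)^\gamma$ without them. For every $\gamma>1$ it is $n$.

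## 1 Introduction

Buyers pay for data because it makes their predictions more accurate, so a theory of data pricing must choose a measure of accuracy. Chaudhury, Garg, Sharma and Song [CGSS26a] use *precision*, the inverse of the posterior variance. With Gaussian signals, this makes valuations linear. They prove that revenue maximization is then APX-hard, and they give an $e/(e-1)$-approximation offline and a $2$-approximation online.

They mention valuations that are non-linear in precision as a possible generalization. Their later work notes that optimal pricing for non-linear valuations is not understood, and its experiments use linearized instances [CGSS26b]. Such valuations are common. A buyer who cares about her squared error gains less from each additional unit of precision, and so does a buyer who cares about Shannon information.

In this paper, we keep the signals, the budgets and the linear prices of [CGSS26a], and change only the measure of accuracy. We ask how much of the constant-factor guarantee survives.

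**Utility for data.** There are $m$ datasets and $n$ buyers. Buyer $i$ has a Gaussian prior on an unknown parameter, and each record is a signal with independent Gaussian noise. Let $\tau_{i,j}\ge0$ be the precision that all of dataset $j$ gives her, in units of her prior precision. If she buys a fraction $x_j\in[0,1]$ of each dataset $j$, her precision is multiplied by $1+z$, where $z=\sum_j\tau_{i,j}x_j$ [CGSS26a, Appendix A]. At prices $\mathbf p\in\mathbb R^m_{\ge0}$, her utility is
$$u_i(\mathbf x,\mathbf p)=\alpha_i\,g\Big(\sum_j\tau_{i,j}x_j\Big)-\sum_jp_jx_j .$$
Here $\alpha_i>0$. The *accuracy function* $g$ is nondecreasing, concave and differentiable, with $g(0)=0$ and $g'(0)=1$. It is common to all buyers and is not part of the input. We write
$$h=g',\qquad \kappa=1\big/\lim_{z\to\infty}h(z)\in[1,\infty].$$

For a rational $\gamma\ge0$, let $g_\gamma$ be the accuracy function with $h(z)=(1+z)^{-\gamma}$. Up to scaling, this family contains the standard measures.

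| $\gamma$ | $g_\gamma(z)$ | What the buyer values |
|---|---|---|
| $0$ | $z$ | gain in precision, as in [CGSS26a] |
| $1$ | $\ln(1+z)$ | mutual information between the data and the parameter |
| $3/2$ | $2-2/\sqrt{1+z}$ | reduction in mean absolute error |
| $2$ | $1-1/(1+z)$ | reduction in mean squared error |

**Demand and the revenue maximization problem.** Buyer $i$ has a budget $b_i\in(0,\infty]$ and picks a utility-maximizing bundle that costs at most $b_i$. Ties are broken in the seller's favor. Data is non-rivalrous, so every buyer gets the bundle she picks. The revenue $r(\mathbf p)$ is the sum of the payments, and the seller wants to maximize it.

A market is *without budgets* if every $b_i=\infty$. This is a special case of finite budgets, since a budget above $\alpha_i\sum_j\tau_{i,j}$ never binds. To *withhold* dataset $j$ means to price it above $\max_i\alpha_i\tau_{i,j}$.

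## 2 Overview of Our Results

The table summarizes our bounds. Here $H_n=1+\frac12+\dots+\frac1n$, and $\varepsilon>0$ is any small constant. The proofs are in Sections 4 and 5.

| Accuracy function | No budgets: NP-hard | No budgets: algorithm | Budgets: NP-hard | Budgets: algorithm |
|---|---|---|---|---|
| any $g$ with $1<\kappa<\infty$ | $\kappa-\varepsilon$ | $\kappa$ | $\kappa-\varepsilon$ | $\kappa+2/\lfloor\kappa\rfloor!$ (randomized) |
| $g_\gamma$, $0<\gamma\le1$ | $(\log n)^{\gamma-\varepsilon}$ | $2H_n^\gamma$ | $(\log n)^{1-\varepsilon}$ | $H_n$ |
| $g_\gamma$, $\gamma>1$ | $n^{1-\varepsilon}$ | $n$ | $n^{1-\varepsilon}$ | $n$ |

All algorithms run in polynomial time. We describe them in exact arithmetic. If $\kappa$ or a value of $h$ is irrational, rounding it costs a further factor $1+\varepsilon$.

### 2.1 Difference from Linear Valuations

With linear valuations, whether a dataset is worth its price does not depend on the other datasets. The submodular formulations of [CGSS26a] rest on this fact. With diminishing returns, a cheap dataset can destroy the demand for an expensive one.

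**Example 1.** Let $\gamma=2$. Take one buyer with $\alpha=1$ and no budget, and two datasets of precision $99$ each. Price the first at $99/4$ and withhold the second. She buys one unit of precision and pays $1/4$. If the second dataset is free instead, her marginal value for precision is at most $10^{-4}$, and she pays nothing.

### 2.2 Buyer Behavior

All of our proofs use the following conditions. We drop the buyer's index and write $\bar z=\sum_j\tau_j$.

**Lemma 1.** *Let $\mathbf x$ be the bundle a buyer picks, and let $z=\sum_j\tau_jx_j$.*

- *(a) If $x_j>0$, then $p_j\le\alpha\tau_jh(z)$. In particular, she pays at most $\alpha zh(z)$.*
- *(b) If $p_j<\alpha\tau_jh(z)$ and her budget is not exhausted, then $x_j=1$.*
- *(c) If $x_j>0$, $\tau_j,\tau_{j'}>0$ and $p_{j'}/\tau_{j'}<p_j/\tau_j$, then $x_{j'}=1$.*
- *(d) If $w_j\le\alpha\tau_jh(\bar z)$ for all $j$, then she pays at least $\min\big(b,\sum_jp_j\mathbf 1[p_j\le w_j]\big)$.*

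*Proof.* If (a) or (b) fails, slightly lowering or raising $x_j$ improves her utility. If (c) fails, she can get the same precision for less by shifting from $j$ to $j'$. If (d) fails, her budget is not exhausted and some $j$ with $0<p_j\le w_j$ has $x_j<1$. Slightly raising $x_j$ increases her payment and does not lower her utility, contrary to the tie-breaking rule. ∎

### 2.3 The Constant-Factor Regime

The seller can always treat the buyers as linear, using their smallest possible marginal values. This loses a factor of $\kappa$. Our first result says that the loss is unavoidable, whatever the shape of $g$.

**Theorem 1.** *Fix any accuracy function $g$.*

1. *For every constant $\rho$ with $1\le\rho<\kappa$, approximating the optimal revenue within $\rho$ is NP-hard, even without budgets.*
2. *Suppose $\kappa<\infty$. Without budgets there is a $\kappa$-approximation. With budgets there is a randomized algorithm with ratio*
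$$\frac{\kappa}{\mathbb E[\min(\kappa,Y)]}\le\kappa+\frac2{\lfloor\kappa\rfloor!},\qquad Y\sim\mathrm{Poisson}(1).$$

At $\kappa=1$ the last ratio is the $e/(e-1)$ of [CGSS26a]. At $\kappa=3$ it is below $3.08$. We do not determine the exact constant when there are budgets.

In the reduction, the datasets sold at full value correspond to an independent set. To reach the factor $\kappa$, almost *all* datasets must sell at full value in the YES case, although the independent set may be small. We therefore index datasets by tuples of vertices and give each dataset one price level per coordinate. It uses the first coordinate that lies in the independent set. Later coordinates have higher prices, so they never undercut earlier ones.

### 2.4 The Logarithmic and Polynomial Regimes

For $g_\gamma$ with $\gamma>0$, Theorem 1 rules out every constant. The correct rate depends on whether the payment bound $zh(z)$ is increasing, which holds exactly when $\gamma\le1$.

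**Theorem 2.** *Let $g=g_\gamma$ with $0<\gamma\le1$, and let $0<\varepsilon<\gamma$.*

1. *Without budgets there is a $2H_n^\gamma$-approximation, and approximating within $(\log n)^{\gamma-\varepsilon}$ is NP-hard.*
2. *With budgets there is an $H_n$-approximation, and approximating within $(\log n)^{1-\varepsilon}$ is NP-hard.*

With budgets, then, an arbitrarily small $\gamma>0$ already causes almost the full logarithmic loss. The difficulty in the proof is that datasets meant to undercut a sale are valuable to the buyer, so the seller could charge for them instead. Without budgets, we bound this revenue by a telescoping sum, which gives the exponent $\gamma$. With budgets, we suppress it by arranging these datasets in pseudorandom tiers that also undercut one another.

**Theorem 3.** *Let $g=g_\gamma$ with $\gamma>1$, and let $0<\varepsilon<1$. There is an $n$-approximation. Approximating within $n^{1-\varepsilon}$ is NP-hard, even when $m=n$, every $\alpha_i=1$, and there are no budgets.*

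Thus mutual information is the last member of the family with a logarithmic guarantee. For squared error, no polynomial-time algorithm is much better in the worst case than serving a single buyer, unless $\mathsf P=\mathsf{NP}$.

Theorem 3 uses divisibility. A buyer may purchase a tiny fraction of a very informative dataset, so buyers who pay equal amounts can respond to very different price scales. The precisions in these instances span an exponential range, though they have polynomially many bits.

## 3 Further Related Work

**Data markets.** For linear valuations, optimal non-linear pricing functions can be computed in polynomial time [CGSS26b]. Price competition among data sellers has been studied for linear valuations [CGSS26c], and for linear and Leontief valuations [KSM26]. We know of no earlier lower bound for our problem beyond the APX-hardness of the linear case [CGSS26a].

**Pricing with unlimited supply.** For indivisible items, a single price gives a logarithmic approximation for unit-demand and single-minded buyers [GHK+05], and even for general valuations [BBM08]. Our algorithm for $\gamma\le1$ uses the same harmonic-sum argument. Theorem 3 shows that such guarantees do not extend to divisible data.

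The closest lower bounds concern unit-demand buyers who take the cheapest acceptable item [BK07, Bri08, CCKK12, CLN13a, CLN13b]. In particular, [CCKK12] proves nearly logarithmic hardness for that model, unless NP has quasi-polynomial-time algorithms. From these papers we take the idea of encoding independent sets by geometric price levels with replicated buyers. The counting step in Theorem 3 is essentially the graph-product bound for semi-induced matchings of [CLN13a]. Theorems 1 and 2 need additional arguments, because a buyer who is offered a cheap dataset may go on buying others.

**Curvature and concave objectives.** Maehara et al. [MKS+16] give pricing algorithms for indivisible items whose guarantees depend on the curvature of submodular valuations. Our $\kappa$ plays a similar role. The Poisson comparison in Section 4 follows the analysis of concave coverage by Barman, Fawzi and Fermé [BFF21].

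## 4 Approximation Algorithms

We first give the algorithms that our lower bounds match. We may assume that every $\bar z_i>0$.

*Proof of Theorem 1(2).* Let $w_{i,j}=\alpha_i\tau_{i,j}$. By Lemma 1(a),
$$r(\mathbf p)\le r^{\rm lin}(\mathbf p):=\sum_i\min\Big(b_i,\sum_jp_j\mathbf 1[p_j\le w_{i,j}]\Big).$$
The function $r^{\rm lin}$ has a maximizer with $p_j\in P_j:=\{w_{i,j}:i\in[n]\}$ for all $j$ [CGSS26a, Lemma 1].

Without budgets, $r^{\rm lin}$ is a sum of one term per dataset, so we can find a maximizer $\mathbf p$ directly. Lemma 1(d) gives $r(\mathbf p/\kappa)\ge r^{\rm lin}(\mathbf p)/\kappa$.

With budgets, assume that all $b_i$ are finite, and let $a_{i,j}(p)=\min(1,p/b_i)\,\mathbf 1[p\le w_{i,j}]$. Solve the linear program
$$\max\sum_ib_i\lambda_i\quad\text{subject to}\quad 0\le\lambda_i\le1,\qquad\lambda_i\le\sum_j\sum_{p\in P_j}a_{i,j}(p)\,y_{j,p},$$
where each $y_j$ is a probability distribution on $P_j$. Its value is at least $\max r^{\rm lin}$. Draw each $p_j$ from $y_j$ independently, and post the prices $\mathbf p/\kappa$. By Lemma 1(d), buyer $i$ pays at least $b_i\varphi(X_i)$, where $X_i=\sum_ja_{i,j}(p_j)$ and $\varphi(t)=\min(1,t/\kappa)$.

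A random variable in $[0,1]$ is dominated in the convex order by the Poisson variable with the same mean, and this order is preserved by independent sums [SS07]. Also, $\lambda\mapsto\mathbb E\,\varphi(\mathrm{Poisson}(\lambda))$ is nondecreasing, concave and zero at $0$. Hence
$$\mathbb E\,\varphi(X_i)\ge\mathbb E\,\varphi(\mathrm{Poisson}(\lambda_i))\ge\lambda_i\,\mathbb E[\min(\kappa,Y)]/\kappa ,$$
which gives the stated ratio. Finally, let $s=\lfloor\kappa\rfloor$. Since $(s+t)!\ge(s+1)!\,t!$ for $t\ge1$,
$$1-\mathbb E[\min(\kappa,Y)]\le\frac1e\sum_{t\ge1}\frac t{(s+t)!}\le\frac1{(s+1)!}\le\frac12 .$$
The ratio is therefore at most $\kappa\big(1+2/(s+1)!\big)\le\kappa+2/s!$. ∎

*Proof of the upper bounds in Theorem 2.* Let
$$U_i=\alpha_i\bar z_ih(\bar z_i),\qquad w_{i,j}=\alpha_i\tau_{i,j}h(\bar z_i)\min(1,b_i/U_i).$$
Then $\sum_jw_{i,j}=\min(b_i,U_i)$. Give dataset $j$ a price $p$ that maximizes $p\cdot|\{i:w_{i,j}\ge p\}|$, and call the maximum $\mu_j$. By Lemma 1(d), the revenue is at least $\mu:=\sum_j\mu_j$. The $s$-th largest of $w_{1,j},\dots,w_{n,j}$ is at most $\mu_j/s$, so
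$$\sum_i\min(b_i,U_i)\le H_n\,\mu. \tag{1}$$
Since $zh(z)$ is increasing, Lemma 1(a) shows that buyer $i$ never pays more than $\min(b_i,U_i)$. This gives the ratio $H_n$.

Now suppose there are no budgets. Fix any prices $\mathbf p$, and let $z_i$ be the precision that buyer $i$ buys. Set $t_i=h(z_i)/h(\bar z_i)$ and $A=H_n^\gamma$.

If $t_i\le A$ and $i$ buys some of dataset $j$, then $w_{i,j}\ge p_j/A$ by Lemma 1(a). Such buyers pay at most $A\mu_j$ for dataset $j$, and at most $A\mu$ in total.

If $t_i>A$, we use $z_i/\bar z_i\le(1+z_i)/(1+\bar z_i)=t_i^{-1/\gamma}$. Buyer $i$ then pays at most
$$\alpha_iz_ih(z_i)\le U_i\,t_i^{1-1/\gamma}\le U_i\,A^{1-1/\gamma}.$$
By (1), these buyers pay at most $H_nA^{1-1/\gamma}\mu=A\mu$ in total. Hence $r(\mathbf p)\le2A\mu$. ∎

*Proof of the upper bound in Theorem 3.* On $[0,\bar z_i]$, the function $zh(z)$ is maximized at $z_i^*=\min(\bar z_i,1/(\gamma-1))$. So buyer $i$ never pays more than $R_i=\min(b_i,\alpha_iz_i^*h(z_i^*))$.

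Choose the buyer $i$ with the largest $R_i$, and set $p_j=\alpha_i\tau_{i,j}h(z_i^*)$ for all $j$. By Lemma 1(b), she either exhausts her budget or buys at least $z_i^*$ units of precision at $\alpha_ih(z_i^*)$ per unit. In both cases she pays at least $R_i$. ∎

## 5 Inapproximability Results

Write $\operatorname{is}(G)$ for the independence number of a graph $G=(V,E)$, and let $N=|V|$. We reduce from two gap problems.

**Lemma 2** ([Tre01, Zuc07]). *Fix $\delta\in(0,1/2)$.*

- *(a) For every sufficiently large integer $R$, it is NP-hard to distinguish $\operatorname{is}(G)\ge R^{-\delta}N$ (YES) from $\operatorname{is}(G)\le N/R$ (NO) in graphs of maximum degree at most $d=R^2$.*
- *(b) In general graphs, it is NP-hard to distinguish $\operatorname{is}(G)\ge N^{1-\delta}$ (YES) from $\operatorname{is}(G)\le N^\delta$ (NO).*

These are the gap forms of Trevisan's $d/2^{O(\sqrt{\log d})}$-hardness and Zuckerman's $N^{1-\varepsilon}$-hardness. For (a), note that $N/(d+1)\le\operatorname{is}(G)\le N$. A distinguisher would therefore estimate $\operatorname{is}(G)$ within a factor $2d^{1-\delta/2}$.

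Each reduction produces a gap in the optimal revenue. For $g_\gamma$, the revenue of given prices can be computed to any accuracy, since buyers purchase in order of price per unit of precision. The gap thus also rules out algorithms that only output prices. For general $g$, we address this point at the end of the proof.

### 5.1 Every Accuracy Function: Proof of Theorem 1(1)

**Parameters.** Choose positive rationals $\theta,\varepsilon,\eta,Z$, in this order, such that
$$1/\kappa<\theta<1/\rho,\qquad\varepsilon<\tfrac12,\qquad(1-\varepsilon)^2>\rho(\theta+5\varepsilon),\qquad h(\eta)>1-\varepsilon,\qquad h(Z)\le\theta .$$
Take $G$ from Lemma 2(a) with $\delta=1/3$. Let $k=\lceil R^{1/3}/\varepsilon\rceil$, where $R$ is large enough that $k/R\le\varepsilon$. Set
$$\sigma=\varepsilon/d,\qquad T=\lceil kZ/(\varepsilon\sigma\eta)\rceil,\qquad B=\lceil1/(\sigma\theta)\rceil+1,\qquad L=k(d+1)T .$$
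All of these are constants. Let $\beta_\ell=B^{\ell-L}$. Compute a proper coloring $\chi:V\to[d+1]$ greedily.

**The market.** Call $u,v\in V^k$ *$s$-neighbors* if $u_sv_s\in E$ and they agree in all other coordinates. There is one dataset for each $(v,t)\in V^k\times[T]$, so $m=TN^k$.

For each dataset $(v,t)$ and each $s\in[k]$, there is a *group* $(v,t,s)$ of identical buyers without budgets. Its *level* $\ell=\ell(v,t,s)\in[L]$ is the rank of $(s,\chi(v_s),t)$ in lexicographic order. It contains $1/\beta_\ell$ buyers, each with $\alpha=\beta_\ell/\eta$. Their precisions are:

- $\eta$ for their *own* dataset $(v,t)$;
- $\sigma\eta$ for each *rival*, meaning each $(u,t')$ where $u$ is an $s$-neighbor of $v$ and $t'\in[T]$;
- $0$ for all other datasets.

The market has polynomial size.

**YES instances.** Let $I$ be an independent set of density at least $R^{-1/3}$. For $v\in V^k$, let $s(v)$ be the first coordinate with $v_s\in I$. Price $(v,t)$ at $(1-\varepsilon)\beta_{\ell(v,t,s(v))}$, and withhold it if no such coordinate exists. The fraction of datasets withheld is at most $(1-R^{-1/3})^k\le e^{-1/\varepsilon}\le\varepsilon$.

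Consider the group $(v,t,s)$ with $s=s(v)$, and let $\ell$ be its level. If $u$ is an $s$-neighbor of $v$, then none of $u_1,\dots,u_s$ lies in $I$. So every rival is withheld or costs at least $(1-\varepsilon)\beta_{\ell+1}>\sigma\beta_\ell$, and the group buys no rival. Hence $z\le\eta$. By Lemma 1(b), each buyer in the group buys all of her own dataset, and the group pays $1-\varepsilon$. The total revenue is at least $(1-\varepsilon)^2m$.

**NO instances.** Fix any prices $\mathbf p$. With $\ell=\ell(v,t,s)$, call the dataset $(v,t)$ *$s$-good* if

- its price is at most $\beta_\ell$, and
- fewer than $\varepsilon T/k$ rivals of group $(v,t,s)$ have price at most $\beta_{\ell-1}$.

Call it *good* if it is $s$-good for some $s$.

**Lemma 3.** *For every graph $G$, $r(\mathbf p)$ is at most $(\theta+3\varepsilon)m$ plus the number of good datasets.*

*Proof.* Fix a dataset with price $p$. It is a rival for at most $d$ groups at each level $\ell$. Each of them pays at most $p/\beta_\ell$ for it, and pays only if $p\le\sigma\beta_\ell$. Summing a geometric series, these payments total at most $2d\sigma=2\varepsilon$.

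The $k$ groups that own the dataset have distinct levels. Each pays at most $p/\beta_\ell$ for it, and pays only if $p\le\beta_\ell$. The lowest group with $p\le\beta_\ell$ pays at most $1$, and the others together pay at most $1/(B-1)\le\varepsilon$.

It remains to show that if group $(v,t,s)$ pays more than $\theta$ for its own dataset, then that dataset is $s$-good. For a buyer in such a group, Lemma 1(a) gives $\theta\beta_\ell<p\le\beta_\ell h(z)$. Thus $h(z)>\theta$, and so $z<Z$. By Lemma 1(b), she buys all of every rival priced at most $\beta_{\ell-1}<\sigma\theta\beta_\ell$. If there were at least $\varepsilon T/k$ such rivals, we would have $z\ge\sigma\eta\varepsilon T/k\ge Z$, a contradiction. ∎

Call $v$ *$s$-heavy* if at least $\varepsilon T/k$ of the datasets $(v,t)$ are $s$-good. Suppose that $u,v$ are $s$-neighbors, that $\chi(u_s)<\chi(v_s)$, and that $u$ is $s$-heavy. Every level $\ell(u,t',s)$ is below every level $\ell(v,t,s)$. So the $s$-good copies of $u$ prevent every copy of $v$ from being $s$-good. Hence two $s$-neighbors are never both $s$-heavy.

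Fix all coordinates other than $s$. The $s$-heavy tuples then form an independent set in a copy of $G$. In a NO instance, at most a $1/R$ fraction of all tuples is therefore $s$-heavy. The number of good datasets is at most $k(1/R+\varepsilon/k)m\le2\varepsilon m$, and Lemma 3 gives
$$r(\mathbf p)\le(\theta+5\varepsilon)m<(1-\varepsilon)^2m/\rho .$$

Finally, in a YES instance, Lemma 3 shows that any $\rho$-approximate prices have more than $2\varepsilon m$ good datasets. Counting good datasets thus separates the two cases without evaluating $g$. ∎

### 5.2 Up to Mutual Information: The Lower Bounds in Theorem 2

We first amplify Lemma 2(a) using the derandomized graph product of [AFWZ95]. We need a weighted form of its soundness, which we prove here. In this subsection, hidden constants may depend on $\varepsilon$ and $\gamma$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$, there is a polynomial-time reduction from an NP-hard problem that outputs integers $L,D$ and a graph $G'$ with $M$ vertices and maximum degree at most $D$. They satisfy $L=\Theta(\log M/\log\log M)$ and $D\le L^{O(1)}$, and:*

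- *YES: $\operatorname{is}(G')\ge ML^{-\varepsilon}$.*
- *NO: if $y\ge0$ and weights $\omega_v\in[0,1]$ satisfy $\sum_{uv\in E(G')}\omega_u\omega_v\le yD\sum_v\omega_v$, then $\sum_v\omega_v\le M(2/L+yL^\varepsilon)$.*

*Proof.* Take $G$ from Lemma 2(a) with $\delta=\varepsilon/4$ and a large even $R$. On $V$, construct a regular expander multigraph of constant degree $f$ whose nontrivial normalized eigenvalues are at most $\lambda=1/R$ in absolute value. A uniformly random walk $(v_1,\dots,v_k)$ on it satisfies two bounds [AFWZ95; HLW06, Section 3]:

- It stays in a set of density $\mu>6\lambda$ with probability at least $\mu(\mu-2\lambda)^{k-1}$.
- For sets $I_1,\dots,I_k$ of density at most $\mu$, it has $v_s\in I_s$ for all $s$ with probability at most $(\mu+\lambda)^{k-1}$.

Let $k\ge2$ be the least integer such that $L:=(R/2)^{k-1}\ge\log N/\log\log N$. The vertices of $G'$ are the walks with $k$ vertices. Two walks $u,v$ are adjacent if $u_sv_s\in E$ for some $s$. Exactly $Q=f^{k-1}$ walks visit a given vertex at a given position. So $M=NQ$, and we may take $D=kdQ$. Since $Q\le L^{O(1)}$, the size claims follow.

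In a YES instance, the walks inside a maximum independent set of $G$ are independent in $G'$. For large $R$, their density is at least
$$(R^{-\delta}/2)^k\ge(R/2)^{-2\delta k}\ge L^{-\varepsilon}.$$

In a NO instance, write $\sum_v\omega_v=aM$ and assume $a>0$. Let $A_s$ be the set of $x\in V$ such that the walks with $v_s=x$ have total weight at least $aQ/(2k)$. The walks with $v_s\notin A_s$ for some $s$ weigh at most $aM/2$ in total.

Let $I_s$ be the set of vertices in $A_s$ with no $G$-neighbor in $A_s$. It is independent, so its density is at most $1/R$. Hence at most $M/L$ walks have $v_s\in I_s$ for all $s$.

The remaining walks weigh at least $(a/2-1/L)M$. Each has a position $s$ where $v_s$ has a $G$-neighbor in $A_s$, so its neighbors in $G'$ weigh at least $aQ/(2k)$. Therefore
$$\Big(\frac a2-\frac1L\Big)M\cdot\frac{aQ}{2k}\le2\sum_{uv\in E(G')}\omega_u\omega_v\le2y\cdot kdQ\cdot aM .$$
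This gives $a\le2/L+8k^2dy$, and $8k^2d\le L^\varepsilon$ for large $N$. ∎

**The common market.** Both parts of Theorem 2 use the same structure. It has two integer parameters $1\le F,K\le L^{O(1)}$, which we fix later. Let
$$\Delta=DL,\qquad\Lambda=L(\Delta+1),\qquad B=\Lambda DK^2 .$$
There is one dataset for each $(v,\ell)\in V(G')\times[L]$. The *rivals* of $v$ are the datasets $(u,\ell')$ with $u$ adjacent to $v$ and $\ell'\in[L]$. There are at most $\Delta$ of them.

For each $(v,\ell)$ there is a group of buyers of *level* $\ell$. It has $F$ types, with $B^{L-\ell}$ buyers of each type. Each buyer has $\alpha=B^\ell$ and budget at least $\alpha$. Her precision is $1$ for her own dataset $(v,\ell)$, lies in $[1/D,K]$ for each rival of $v$, and is $0$ otherwise.

We have $n\le MLFB^L=M^{O(1)}$. So the reduction is polynomial, and $\log n=O(L\log L)$. We measure revenue in units of $FB^L$. A group's revenue is then the average, over its types, of the payment divided by $\alpha$.

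**YES instances.** Let $I$ be a maximum independent set of $G'$. Price $(v,\ell)$ at $B^\ell/3$ if $v\in I$, and withhold it otherwise. For $v\in I$, all rivals of $v$ are withheld. Since $h(1)\ge1/2$, each buyer of group $(v,\ell)$ buys all of her own dataset. The revenue is at least
$$ML^{1-\varepsilon}/3. \tag{2}$$

**NO instances.** Fix any prices. A dataset with price $p$ has *class* $\ell\ge1$ if $KB^{\ell-1}<p\le KB^\ell$, and class $0$ if $p\le K$. Let $c(v,\ell)$ be the number of rivals of $v$ with class below $\ell$. Call the pair $(v,\ell)$ *active* if dataset $(v,\ell)$ has class $\ell$.

A buyer's purchase of dataset $j$ is *significant* if $x_j>0$ and $p_j>\alpha/\Lambda$. Her other purchases cost at most $(\Delta+1)\alpha/\Lambda=\alpha/L$. Over all groups, such purchases contribute at most $M$ to the revenue.

**Lemma 5.** *If a buyer of group $(v,\ell)$ makes a significant purchase of $j$, then $j$ has class $\ell$, and she buys all of every rival of $v$ with class below $\ell$.*

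*Proof.* We have $KB^{\ell-1}\le B^\ell/\Lambda<p_j\le KB^\ell$, where the last step is Lemma 1(a). A rival $j'$ of lower class has
$$p_{j'}/\tau_{j'}\le DKB^{\ell-1}=B^\ell/(\Lambda K)<p_j/\tau_j .$$
Now apply Lemma 1(c). ∎

**Lemma 6.** *In a NO instance, for every $y\ge0$, at most $M(3+yL^\varepsilon)$ active pairs satisfy $c(v,\ell)\le yD$.*

*Proof.* Let $n_v$ be the number of such pairs with vertex $v$. If $n_v\ge1$, let $t_v$ be their highest level. Set $\omega_v=\max(n_v-1,0)/L$.

Suppose that $u,v$ are adjacent, $n_u,n_v\ge1$ and $t_u\le t_v$. Then at least $n_u-1$ of the datasets $(u,\cdot)$ have class below $t_v$. For a fixed $v$, the weights of all such $u$ therefore sum to at most $c(v,t_v)/L\le yD/L$. Charging each edge to an endpoint with the larger $t$ gives
$$\sum_{uv\in E(G')}\omega_u\omega_v\le\frac yL\,D\sum_v\omega_v .$$
By Lemma 4, $\sum_vn_v\le M+L\sum_v\omega_v\le M(3+yL^\varepsilon)$. ∎

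*Proof of the lower bound in Theorem 2(1).* Take $F=K=1$ and infinite budgets. Give every rival precision $1/D$. Consider a NO instance, and write $\zeta(v,\ell)=c(v,\ell)/D\le L$.

We first bound the significant purchases of own datasets. By Lemmas 5 and 1(a), group $(v,\ell)$ makes one only if $(v,\ell)$ is active, and it then pays at most $h(\zeta(v,\ell))$ for it. By Lemma 6, the pairs with $\zeta\le1$ contribute at most $4ML^\varepsilon$. For $1\le i\le\lceil\log_2L\rceil$, the pairs with $2^{i-1}<\zeta\le2^i$ contribute at most
$$4M2^iL^\varepsilon\cdot2^{-\gamma(i-1)}\le8ML^{1-\gamma+\varepsilon}.$$

Next, suppose a buyer of group $(v,\ell)$ gets precision $y>0$ from significant purchases of rivals. Lemma 5 gives $y\le\zeta(v,\ell+1)-\zeta(v,\ell)$ and $z\ge\zeta(v,\ell)+y$. By Lemma 1(a) and concavity, the group pays at most
$$y\,h\big(\zeta(v,\ell)+y\big)\le g\big(\zeta(v,\ell+1)\big)-g\big(\zeta(v,\ell)\big)$$
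for these purchases. For each $v$, the sum over $\ell$ telescopes to at most $g(L)\le(1+L)^{1-\gamma}\ln(1+L)$.

The total revenue is $O(ML^{1-\gamma+\varepsilon}\log L)$. Comparing with (2), the gap is $\Omega(L^{\gamma-2\varepsilon}/\log L)$. For $\varepsilon<\gamma/3$ and large instances, this exceeds $(\log n)^{\gamma-3\varepsilon}$. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of the lower bound in Theorem 2(2).* Give every buyer budget $\alpha$, so that each group pays at most $1$. Choose a constant integer $t$ with $\Delta\le L^{\varepsilon t}$. Let $C$ be the least power of two with $C\ge L^\varepsilon$, and let $q=C^t\ge\Delta$.

Number the elements of the field $\mathbb F_q$ from $1$ to $q$. For each $v$, identify the rivals of $v$ with distinct field elements. The types are the $F=q^3$ polynomials $\pi$ of degree at most two over $\mathbb F_q$. For a uniformly random type, the values $\pi(j)$ are uniform and three-wise independent.

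For a buyer of type $\pi$, the *tier* of rival $j$ is the least $s\in[t]$ with $\pi(j)\le C^s$. Her own dataset has tier $t+1$. A dataset of tier $s$ gives her precision $K_s$, where
$$K_{t+1}=1,\qquad K_s=(\Lambda K_{s+1})^{\lceil1/\gamma\rceil}.$$
Since $t$ and $\gamma$ are constants, $K:=K_1\le L^{O(1)}$. This completes the market.

The tiers have the following property.

> $(\ast)$ If a buyer of level $\ell$ makes a significant purchase of a dataset of tier $s$, then none of her rivals with class below $\ell$ has tier below $s$.

Indeed, Lemma 5 would otherwise give $z\ge K_{s-1}$. The price of the purchased dataset would then be at most $\alpha K_sh(K_{s-1})\le\alpha/\Lambda$, so the purchase would not be significant.

Consider a NO instance. By $(\ast)$ and Lemma 5, a significant purchase of an own dataset requires an active pair with $c(v,\ell)=0$. By Lemma 6, these purchases contribute at most $3M$.

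For rivals, fix $(v,\ell)$ and write $c=c(v,\ell)$ and $c'=c(v,\ell+1)$. Suppose $c\ge1$, and call the $c$ rivals of class below $\ell$ *cheap*. Fix a rival $j$ of class $\ell$. For a random type, let $\mathcal E_s$ be the event that $j$ has tier $s$ and no cheap rival has a lower tier. We claim that $\Pr[\mathcal E_s]\le C/c$.

For $s=1$, the probability is at most $C/q\le C/c$. For $s\ge2$, condition on $\pi(j)$. The values of $\pi$ on the cheap rivals remain uniform and pairwise independent. The number of these values that are at most $C^{s-1}$ has mean $\mu=cC^{s-1}/q$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu$. Hence $\Pr[\mathcal E_s]\le(C^s/q)/\mu=C/c$.

Take a union bound over the $t$ tiers and the $c'-c$ rivals of class $\ell$. By $(\ast)$ and the budgets, significant purchases of rivals by group $(v,\ell)$ contribute at most
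$$\min\Big(1,\ tC\,\frac{c'-c}c\Big)\le tC\log_2\frac{c'}c ,$$
where we used $\min(1,x)\le\log_2(1+x)$. For each $v$, the sum over the levels with $c\ge1$ telescopes to at most $tC\log_2\Delta$. Among the levels with $c=0$, at most one has a rival of its own class, and it adds at most $1$.

The total revenue is $O(ML^\varepsilon\log L)$. Comparing with (2), the gap is $\Omega(L^{1-2\varepsilon}/\log L)$. For $\varepsilon<1/3$ and large instances, this exceeds $(\log n)^{1-3\varepsilon}$. Rescaling $\varepsilon$ completes the proof. ∎

### 5.3 Beyond Mutual Information: The Lower Bound in Theorem 3

In the previous reductions, $L$ price levels required exponentially many buyers in $L$. For $\gamma>1$, one buyer per level suffices.

**The market.** Take $G$ from Lemma 2(b) with $\delta=\varepsilon/3$. Let
$$k=\lceil1/\delta\rceil,\qquad n=N^k,\qquad B=n^{\lceil\gamma/(\gamma-1)\rceil}.$$
Fix a bijection $\ell:V^k\to[n]$. There is one dataset and one buyer for each $v\in V^k$. Let $S_v$ consist of $v$ and all tuples $u$ with $u_sv_s\in E$ for some $s$. Buyer $v$ has $\alpha=1$ and no budget. Her precision is $B^{\ell(v)}$ for each dataset in $S_v$, and $0$ otherwise. All numbers have $O(n\log n)$ bits.

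**YES instances.** Let $I$ be a maximum independent set of $G$. Price each $v\in I^k$ at $B^{\ell(v)}h(1)$, and withhold the rest. For $v\in I^k$, the only dataset in $S_v$ that is not withheld is $v$ itself. Buyer $v$ buys exactly one unit of precision and pays $h(1)=2^{-\gamma}$. The revenue is at least $2^{-\gamma}n^{1-\delta}$.

**NO instances.** Fix any prices, and let $\phi(v)$ be a cheapest dataset in $S_v$. Every buyer pays at most $zh(z)\le1$. If $p_{\phi(v)}>B^{\ell(v)}$, then buyer $v$ pays nothing.

Suppose $p_{\phi(v)}\le B^{\ell(v)-1}$. Then $h(z)\le1/B$. Otherwise, by Lemma 1(b), she would buy all of $\phi(v)$, which gives $z\ge B$ and hence $h(z)\le1/B$ after all. So she pays at most
$$zh(z)\le h(z)^{1-1/\gamma}\le1/n .$$
The revenue is thus at most $|A|+1$, where
$$A=\{v:\ B^{\ell(v)-1}<p_{\phi(v)}\le B^{\ell(v)}\}.$$

If $u,v\in A$ and $\ell(u)<\ell(v)$, then $p_{\phi(u)}<p_{\phi(v)}$, and therefore
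$$\phi(u)\notin S_v. \tag{3}$$

First consider the tuples $v\in A$ with $\phi(v)=v$. By (3), their projection onto each coordinate is independent in $G$. So there are at most $\operatorname{is}(G)^k\le n^\delta$ of them.

Every other $v\in A$ has a coordinate $s$ with $v_s\phi(v)_s\in E$. Give $v$ the label $(s,v_s)$. If $u,v$ had the same label and $\ell(u)<\ell(v)$, then $v_s=u_s$ would be adjacent to $\phi(u)_s$, contradicting (3). So there are at most $kN\le kn^\delta$ such tuples.

The revenue is at most $(k+2)n^\delta$. The gap is $\Omega(n^{1-2\delta})$, which exceeds $n^{1-\varepsilon}$ for large $n$. ∎
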